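# Under-Relaxation Accelerates Entropic Resolvent Algorithms for Semidefinite Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Resolvent algorithms whose kernel is the matrix logarithm are studied for monotone variational inequalities over the positive semidefinite cone and over products of sets of density matrices. When the solution is singular, these algorithms may converge only at a polynomial rate. We prove that replacing each new iterate by a fixed proper convex combination of itself and the old iterate gives the error bound $O(\exp(-a\sqrt k))$, from every positive definite feasible starting point. The operator is assumed Lipschitz-continuous on bounded sets, and the solution strictly complementary and calm under constant perturbations. The last two conditions hold for almost every solvable shift of the operator. On density matrices, the result also covers the mirror-prox and optimistic multiplicative weights methods with small constant steps. Their relaxed versions therefore reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations in almost every quantum zero-sum game, with game-dependent constants. An example shows that, for a fixed step size, no choice of relaxation parameters improves the order $\sqrt k$.

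## 1. Introduction

The resolvent technique solves a monotone variational inequality through a sequence of subproblems that are regularized by a kernel $M$. For the problem $VI(S^n_+,F+G)$ on the positive semidefinite cone, Sun, Zhang, and Zhang [1] proposed the iteration

$$W^k=(M+cT)^{-1}\big(M(X^k)-cG(X^k)\big),\qquad X^{k+1}=(1-\rho)X^k+\rho W^k, \tag{1.1}$$

where $T$ is the sum of $F$ and the normal cone. They observed that a suitable kernel simplifies the subproblem, and they analyzed strongly monotone Lipschitz kernels. The kernel $M=\log$ lies outside this class, but it removes the cone constraint from the subproblem altogether. With $\rho=1$ it gives the entropic proximal method [2] and the matrix exponentiated gradient method [3]. It also underlies matrix mirror-prox [4] and optimistic matrix multiplicative weights [5].

On simplices, entropic methods converge under very general conditions [6], and linearly under suitable uniqueness or sharpness assumptions [7, 8]. Much less is known for matrices. Pauwels [9] showed that the classical boundary condition behind the convergence theory forces a compact feasible set to be a polytope. The standard matrix guarantee is an $O(1/k)$ gap for averaged iterates [4, 5]. Su, Vlatakis-Gkaragkounis, and Xiong [10] obtained an $\widetilde O(1/\varepsilon)$ last-iterate bound for a regularized entropic method in games with a unique full-rank equilibrium, and asked in which games optimistic multiplicative weights is provably faster. Lower bounds for optimistic matrix mirror-prox appear in [11].

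In this paper we show that the relaxation step in (1.1) changes the order of convergence of the entropic methods. Suppose that the solution is strictly complementary and calm (Definition 3.1). Then, for every fixed $\rho\in(0,1)$ and every step size allowed by Assumption 4.1, the error is $O(\exp(-a\sqrt k))$ (Theorem 5.3). Neither strong monotonicity nor full rank is needed. In a $2\times2$ example, the error has order $1/k$ for $\rho=1$ and equals $\exp(-(1+o(1))\sqrt{\rho ck})$ for every $\rho<1$. To our knowledge, no superpolynomial rate was known for these constant-step methods at general rank-deficient solutions. The constants depend on the instance. The Euclidean proximal point method, which handles the cone constraint in each subproblem, converges linearly under calmness [12].

The reason for the acceleration is the following. If an iterate has a small eigenvalue $e^{-\ell}$, one entropic step corrects only a fraction of order $1/\ell$ of the error in the corresponding eigenvector. Without relaxation, $\ell$ grows linearly in $k$. But the average of two nearly singular matrices whose eigenvectors differ by an angle $\varphi$ acquires an eigenvalue of order $\varphi^2$. This tends to keep $\ell$ comparable to $L=\log(1/\text{error})$, so that $L$ increases by about $1/L$ per step. The difficulty is that an eigenvector which does not move receives no such help. We deal with these directions by changing the point to which the iterates are compared.

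Keeping weights away from zero by mixing goes back to Herbster and Warmuth [13]. Here only consecutive iterates are mixed, and the gain comes from their failure to commute. Our basic descent estimates are those of [4, 14, 15], and combining them with an error bound follows [7].

Section 2 collects facts on the relative entropy, and Section 3 treats regular solutions. Section 4 states the algorithm and gives a preliminary polynomial rate. Section 5 proves the main theorem. Section 6 shows that it is sharp.

## 2. Preliminaries

Let $S^n$ be the space of real symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. Sections 2–5 hold without change for complex Hermitian matrices. The Frobenius, trace, and operator norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. All projectors are orthogonal. We consider two settings.

- **(I)** $\mathcal H=S^n$, $\mathcal C=S^n_+$, and $\mathcal L=\{0\}$.
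- **(II)** $\mathcal H\subset S^n$ consists of the block diagonal matrices with $m$ prescribed blocks. The set $\mathcal C$ consists of its positive semidefinite elements whose blocks have trace one, and $\mathcal L$ consists of the matrices that are scalar on each block.

Throughout, $\Phi:\mathcal C\to\mathcal H$ is monotone and Lipschitz-continuous on bounded sets. The problem $VI(\mathcal C,\Phi)$ asks for $X\in\mathcal C$ with

$$\langle\Phi(X),Y-X\rangle\ge0,\quad\forall Y\in\mathcal C. \tag{2.1}$$

A point $X\in\mathcal C$ is a solution exactly when it has a *slack* $S\in\Phi(X)+\mathcal L$ with $S\succeq0$ and $SX=0$. By Minty's lemma, (2.1) is also equivalent to $\langle\Phi(Y),Y-X\rangle\ge0$ for all $Y\in\mathcal C$. In particular, the solution set is convex [16].

For $A\succeq0$ and $B\succ0$, the relative entropy is
$$D(A,B)=\operatorname{tr}(A\log A-A\log B-A+B).$$
Write $d(a,b)=a\log(a/b)-a+b$ for its scalar version. Let $(a_i,u_i)$ and $(b_l,v_l)$ be orthonormal eigensystems of $A$ and $B$, with eigenvalues in decreasing order, and put $p_{il}=|\langle u_i,v_l\rangle|^2$. Expanding in these bases gives

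$$D(A,B)=\sum_{i,l}p_{il}\,d(a_i,b_l),\qquad \|f(A)-f(B)\|^2=\sum_{i,l}p_{il}\big(f(a_i)-f(b_l)\big)^2. \tag{2.2}$$

Restricting $i$ and $l$ in the second sum amounts to multiplying $f(A)-f(B)$ on the left and right by the corresponding spectral projectors. We use the elementary bounds

$$(\sqrt a-\sqrt b)^2\le d(a,b)\le\frac{(a-b)^2}{b},\qquad d(a,b)\ge\frac{a\,y^2}{2+|y|}\quad\Big(a>0,\ y=\log\frac ab\Big). \tag{2.3}$$

Thus $\|A^{1/2}-B^{1/2}\|^2\le D(A,B)$, and $\|A-B\|^2\le C\,D(A,B)$ on bounded sets. The function $D(A,\cdot)$ is convex because the logarithm is operator concave [17]. In setting (II), the quantum Pinsker inequality [18], applied to each block, gives

$$\|A-B\|_1^2\le2m\,D(A,B),\qquad A,B\in\mathcal C. \tag{2.4}$$

Projectors of equal rank satisfy $\|N-N'\|^2=2\|(I-N)N'\|^2$. Let $N$ project onto $v_{j+1},\dots,v_n$. Since $B\succeq b_j(I-N)$, every projector $N'$ of rank $n-j$ satisfies

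$$\|N-N'\|^2\le 2\operatorname{tr}(N'B)/b_j. \tag{2.5}$$

*Definition 2.1.* Fix $c>0$. For a positive definite $X\in\mathcal C$ and $S\in\mathcal H$, let $\mathcal P(X,S)$ be the unique matrix in $\mathcal C$ of the form $\exp(\log X-c(S+\Lambda))$ with $\Lambda\in\mathcal L$.

In setting (II), the value of $c\Lambda$ on a block is $\log\operatorname{tr}\exp(\log X-cS)$, computed on that block. By Weyl's inequality, $S\mapsto\Lambda$ is 1-Lipschitz in the operator norm, and it vanishes at $S=0$.

Whenever $\log W=\log X-cS$, direct substitution gives the three-point identity [14]

$$D(Z,W)=D(Z,X)-D(W,X)+c\langle S,Z-W\rangle,\quad\forall Z\succeq0. \tag{2.6}$$

**Lemma 2.2.** *Let $F:\mathcal C\to\mathcal H$ be monotone and continuous. Then $W=\mathcal P(X,F(W))$ has exactly one solution.*

*Proof.* Uniqueness follows from the strict monotonicity of the logarithm. In setting (II), Brouwer's theorem gives existence.

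In setting (I), consider $Y+tcF(e^Y)=\log X$ for $t\in[0,1]$. With $W=e^Y$, monotonicity gives $\langle\log W-\log X,W\rangle\le c\|F(0)\|\|W\|$. Hence $W$ is bounded uniformly in $t$, and so is $Y=\log X-tcF(W)$. Homotopy invariance of the degree gives a solution at $t=1$. □

## 3. Regular solutions

*Definition 3.1.* A solution $X^*$ with slack $S^*$ is called *regular* if the following conditions hold.

(a) *Strict complementarity:* $X^*+S^*\succ0$.

(b) *Calmness:* there are $K_0,\varepsilon_0>0$ such that $\|X-X^*\|\le K_0\|E\|$ whenever $E\in\mathcal H$, $X$ solves $VI(\mathcal C,\Phi+E)$, and $\|E\|,\|X-X^*\|\le\varepsilon_0$.

A regular solution is isolated, and hence unique. We write $P$ for the projector onto the range of $X^*$, and put $Q=I-P$ and $r=\operatorname{rank}X^*$. Let $\Pi$ be the Euclidean projection onto $\mathcal C$.

**Proposition 3.2.**

(i) *Condition (b) holds if $\Phi$ is strongly monotone. It also holds if the natural map $X-\Pi(X-\Phi(X))$ is defined near $X^*$ and has an invertible derivative there.*

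(ii) *If $\Phi$ is affine, a unique and strictly complementary solution is regular.*

(iii) *For almost every $E\in\mathcal H$, every solution of $VI(\mathcal C,\Phi+E)$ is regular.*

*Proof.* (i) A solution $X$ of the perturbed problem satisfies $\langle\Phi(X)-\Phi(X^*),X-X^*\rangle\le\|E\|\|X-X^*\|$, and its natural residual is at most $\|E\|$. These facts give the two assertions.

(ii) If (b) fails, there are solutions $X_i$ for perturbations $E_i$ with $t_i=\|X_i-X^*\|\to0$ and $\|E_i\|=o(t_i)$. Their slacks satisfy $S_i-S^*=O(t_i)$, because the component in $\mathcal L$ is determined blockwise by $\langle S_i,X_i\rangle=0$. Monotonicity gives
$$\langle S_i,X^*\rangle+\langle S^*,X_i\rangle\le\|E_i\|t_i=o(t_i^2).$$
Hence $\|X_iQ\|+\|S_iP\|=o(t_i)$. Along a subsequence, $(X_i-X^*,S_i-S^*)/t_i$ converges to some $(H,H')$ with $\|H\|=1$, $HQ=0$, and $H'P=0$. By (a) and affinity, $X^*+tH$ is a solution with slack $S^*+tH'$ for small $t$. This contradicts uniqueness.

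(iii) The normal map $\Psi(Y)=\Phi(\Pi Y)+Y-\Pi Y$ is locally Lipschitz on $\mathcal H$. Solutions $X$ of the shifted problem correspond to solutions of $\Psi(Y)=-E$, through $X=\Pi Y$ and $Y=X-\Phi(X)-E$.

In setting (I), condition (a) fails only when $Y$ is singular. In setting (II), it fails only when the eigenvalues $y_i$ of some block of $Y$ satisfy $\sum_i(y_i-y_l)_+=1$ for some $l$. These $Y$ form a null set, as do the points where $\Psi$ is not differentiable. Their images under $\Psi$ are null. By the area formula [19], the image of the set where the derivative is singular is also null. If $-E$ avoids these images, then (a) holds, and the invertible derivative gives (b). □

**Lemma 3.3.** *Let $X^*$ be regular. On every bounded set of pairs $(X,S)$ with $X\in\mathcal C$ and $S\in\Phi(X)+\mathcal L$, there is a constant $C$ such that*

$$\|X-X^*\|\le C\big(\|XQ\|+\|PS\|\big). \tag{3.1}$$

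*Proof.* Suppose that the bound fails along a bounded sequence. Then $\eta=\|XQ\|+\|PS\|$ tends to zero. We may assume that the sequence has a limit $(\bar X,\bar S)$, and then $\bar XQ=0$ and $P\bar S=0$. For $Y\in\mathcal C$, monotonicity gives
$$\langle\Phi(Y),Y-\bar X\rangle\ge\langle\bar S,Y\rangle,\qquad \langle\Phi(Y),Y-X^*\rangle\ge\langle S^*,Y\rangle .$$
By (a), $(1-t)S^*+t\bar S\succeq0$ for small $t>0$. Minty's lemma then shows that $(1-t)X^*+t\bar X$ is a solution, so $\bar X=X^*$. Now $\bar S-S^*$ belongs to $\mathcal L$ and is annihilated by $P$. In setting (II) every block of $P$ is nonzero, so $\bar S=S^*$ in both settings.

Along the sequence, let $X'=PXP$, with blocks rescaled to trace one in setting (II), and let $S'=S+\Phi(X')-\Phi(X)$. Then $\|X'-X\|+\|PS'\|\le C\eta$, and eventually $QS'Q\succeq0$. Thus $X'$ solves the problem perturbed by $E=QS'Q-S'$, where $\|E\|\le C\eta$. Condition (b) gives $\|X-X^*\|\le C\eta$, a contradiction. □

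## 4. A relaxed algorithm for variational inequalities

**Assumption 4.1.** *One of the following holds.*

(A) *$\Phi=F+G$, where $F$ is monotone and Lipschitz-continuous on bounded sets. Either $G=0$ and $c>0$ is arbitrary, or we are in setting (II) and, for some $\beta>0$,*
$$\langle G(X)-G(Y),X-Y\rangle\ge\beta^{-1}\|G(X)-G(Y)\|_\infty^2\quad\forall X,Y\in\mathcal C,\qquad c<\frac2{m\beta}.$$

(B) *We are in setting (II) and, for some $\beta>0$,*
$$\|\Phi(X)-\Phi(Y)\|_\infty\le\beta\|X-Y\|_1\quad\forall X,Y\in\mathcal C,\qquad c<\frac1{4m\beta}.$$

**Algorithm 4.2**

*Data.* A positive definite $X^0\in\mathcal C$, a step size $c$ as above, and $\rho\in(0,1)$.

*Step 1.* Put $k=0$ and $V^{-1}=X^0$.

*Step 2.* Under (A), let $V^k=W^k$ be the solution of $W=\mathcal P(X^k,F(W)+G(X^k))$. Under (B), let
$$V^k=\mathcal P(X^k,\Phi(U^k)),\qquad W^k=\mathcal P(X^k,\Phi(V^k)),$$
where either $U^k=X^k$ for all $k$, or $U^k=V^{k-1}$ for all $k$.

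*Step 3.* Put $X^{k+1}=(1-\rho)X^k+\rho W^k$, increase $k$, and return to Step 2.

*Remark 4.3.* Version (A) is (1.1) with $M=\log$. For $F=0$ and a gradient $G$, it is a relaxed exponentiated gradient method. The two versions of (B) are relaxed mirror-prox and relaxed optimistic matrix multiplicative weights.

In the rest of Sections 4 and 5, Assumption 4.1 holds and $X^*$ is regular. The letter $C$ denotes positive constants that depend only on the problem, $c$, $\rho$, and $X^0$. Put

$$S^k=\frac{\log X^k-\log W^k}{c},\qquad \tilde S^k=\frac{\log X^k-\log V^k}{c},\qquad e_k=\|X^k-X^*\|.$$

Let $\mu_k=0$ under (A), and $\mu_k=\rho c\beta\|X^k-U^k\|_1^2$ under (B). Define

$$\delta_k=\operatorname{tr}(QV^k)+D(V^k,X^k)+\mu_k .$$

**Lemma 4.4.** *There is $\kappa>0$ such that, for every $Z\succeq0$,*

$$D(Z,X^{k+1})+\mu_{k+1}\le D(Z,X^k)+\mu_k-\kappa\delta_k+\rho c\langle S^k,Z-X^*\rangle. \tag{4.1}$$

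*The sequences $X^k,V^k,W^k,S^k,\tilde S^k$ are bounded, and $\sum_k\delta_k<\infty$. Moreover, there are $\hat S^k\in\Phi(V^k)+\mathcal L$ with*

$$\|V^k-X^k\|+\|\tilde S^k-S^k\|+\|\hat S^k-S^k\|\le C\sqrt{\delta_k}, \tag{4.2}$$

*and*

$$\|S^k-S^*\|\le C\big(e_k+\sqrt{\delta_k}\big). \tag{4.3}$$

*Proof.* Omit the superscript $k$ and put $J=D(X^*,W)-D(X^*,X)$.

Under (A) with $G\ne0$, the condition on $G$ gives $\langle G(X)-G(X^*),W-X^*\rangle\ge-\frac\beta4\|W-X\|_1^2$. By (2.6), (2.4), and the monotonicity of $F$,
$$J\le-c\langle S^*,V\rangle-(1-cm\beta/2)\,D(V,X).$$
If $G=0$, this holds without the term $cm\beta/2$.

Under (B), put $\Delta=D(V,X)+D(W,V)$. Two applications of (2.6) give
$$J=-\Delta+c\langle\Phi(V),X^*-V\rangle+c\langle\Phi(V)-\Phi(U),V-W\rangle .$$
The middle term is at most $-c\langle S^*,V\rangle$. The last term is at most
$$c\beta\big(\|V-X\|_1+\|X-U\|_1\big)\|W-V\|_1\le2mc\beta\Delta+\frac{\mu_k}{2\rho}.$$
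Since $X^{k+1}-V=(1-\rho)(X-V)+\rho(W-V)$, we also have $\mu_{k+1}\le2m\rho c\beta\Delta$. Therefore
$$\rho J+\mu_{k+1}-\mu_k\le-\rho c\langle S^*,V\rangle-\rho(1-4mc\beta)\Delta-\mu_k/2 .$$

Strict complementarity gives $S^*\succeq Q/C$. So in all cases $\rho J+\mu_{k+1}-\mu_k\le-\kappa\delta_k$ for some $\kappa>0$. By (2.6), $D(Z,W)-D(Z,X)=J+c\langle S,Z-X^*\rangle$, and the convexity of $D(Z,\cdot)$ yields (4.1).

Taking $Z=X^*$ shows that $D(X^*,X^k)$ is bounded and that $\sum\delta_k<\infty$. In setting (I) we have $J\le0$, and $D(X^*,\cdot)$ has bounded level sets. Hence the iterates are bounded in both settings. The boundedness of $S^k,\tilde S^k$ and (4.2) now follow from Lipschitz continuity and the observation after Definition 2.1. Here $\hat S=S+G(V)-G(X)$ under (A), and $\hat S=S$ under (B).

By (4.2), $\tilde S-S^*=\Lambda+O(e_k+\sqrt{\delta_k})$ with $\Lambda\in\mathcal L$. In setting (II), pair this identity with $V$ on one block. On that block, $\operatorname{tr}V=1$, $c\langle\tilde S,V\rangle=-D(V,X)=O(\delta_k)$, and $\langle S^*,V\rangle=O(\delta_k)$. Hence $\Lambda=O(e_k+\sqrt{\delta_k})$, which proves (4.3). □

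Let $x^k_1\ge\dots\ge x^k_n$ be the eigenvalues of $X^k$, and fix an eigenbasis for each $k$. Let $N_j^k$ project onto the eigenvectors numbered $j+1,\dots,n$. Put

$$\ell_j^k=-\log x_j^k,\quad \ell_0^k=0,\qquad\theta_k=\|N_r^k-Q\|,\qquad\tau_k=\sum_{l>r}x_l^k .$$

Since $X^{k+1}\succeq(1-\rho)X^k$, we have

$$\ell_j^{k+1}\le\ell_j^k+\gamma,\qquad\gamma=-\log(1-\rho). \tag{4.4}$$

The $r$ largest eigenvalues of $X^k$ are bounded away from zero. Indeed, the span of the eigenvectors numbered $r,\dots,n$ meets the range of $P$. So $\sum_{i\le r\le l}p_{il}\ge1$ in the expansion (2.2) of $D(X^*,X^k)$, and this quantity would be unbounded if $x_r^k$ approached zero. By Weyl's inequality applied to the logarithms, the same holds for $V^k$.

The bound $\|A^{1/2}-B^{1/2}\|^2\le D(A,B)$ gives $\operatorname{tr}(QX^k)\le\min\{2\delta_k,D(X^*,X^k)\}$. With (2.5) and Ky Fan's minimum principle, this yields

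$$\theta_k^2+\tau_k\le C\operatorname{tr}(QX^k)\le C\min\{\delta_k,\,D(X^*,X^k)\}. \tag{4.5}$$

For $s\ge1$, we measure the error by

$$\mathcal E_k(s)=e_k^2+\tau_k+\mu_k+s\,\theta_k^2. \tag{4.6}$$

**Lemma 4.5.** *Let $r\le j\le n$, $s\ge\max\{1,\ell_j^k\}$, and $\omega=\|(I-N_j^k)S^kN_j^k\|$. Then $\mathcal E_k(s)\le C(s\delta_k+\omega^2)$.*

*Proof.* By (4.5), only $e_k^2$ needs to be estimated. Omit the index $k$ and write $N=N_j^k$. Let $P_V$ project onto the eigenvectors of the $r$ largest eigenvalues $v_1,\dots,v_r$ of $V$.

For $i\le r$ and $l\le j$ we have $|\log v_i-\log x_l|\le Cs$. Hence (2.2) and (2.3) give
$$c^2\|P_V\tilde S(I-N)\|^2=\sum_{i\le r,\ l\le j}p_{il}(\log v_i-\log x_l)^2\le Cs\,D(V,X).$$
By (2.5), $\|P-P_V\|^2\le C\delta$. Together with (4.2), this gives $\|PS(I-N)\|^2\le Cs\delta$. Also,
$$\|PSN\|\le\omega+\|PN\|\,\|S\|\le\omega+C\theta .$$
Thus $\|P\hat S\|^2\le C(s\delta+\omega^2)$, while $\|VQ\|^2\le C\delta$. Apply Lemma 3.3 to $(V,\hat S)$, and use $\|V-X\|^2\le C\delta$. □

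The next lemma concerns the comparison points that will replace $X^*$. Its constants do not depend on $N$.

**Lemma 4.6.** *Let $r\le j\le n$, and let $N$ be a projector of rank $n-j$ with $\|NP\|\le1/2$. Put*
$$Z=(I-N)X^*(I-N),\qquad u_k=D(Z,X^k)+\mu_k .$$

(i) *If $s\ge\max\{1,\ell_j^k\}$ and $\nu=\|N_j^k-N\|$, then $u_k\le C\big(\mathcal E_k(s)+(s+k)\nu^2\big)$.*

(ii) *Suppose that $r<n$. For all $k$ beyond an index independent of $N$, we have $\tau_k\le Cu_k$, and $\mathcal E_k(L)\le C(u_k+L\|NP\|^2)$ whenever $1\le L\le2\ell_{r+1}^k$.*

(iii) *For all $k$, $u_{k+1}\le C(u_k+\|NP\|^2)$.*

*Proof.* The matrix $Z$ has rank $r$, and its positive eigenvalues $z_1,\dots,z_r$ lie in a fixed compact subset of $(0,\infty)$. Its range is the image of the range of $P$ under $I-N$. So its range projector $P_Z$ satisfies $P_ZN=0$, and

$$\|P_Z-P\|+\|Z-X^*\|\le C\|NP\|,\qquad\langle S^*,Z\rangle\le C\|NP\|^2. \tag{4.7}$$

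In particular,

$$e_k^2\le C(u_k+\|NP\|^2). \tag{4.8}$$

(i) Split the expansion (2.2) of $D(Z,X^k)$ into four parts.

- The terms with $l\le r$ sum to at most $C\|Z-X^k\|^2$, by (2.3).
- The terms with $i,l>r$ sum to at most $\tau_k$.
- The terms with $i\le r<l\le j$ sum to at most $Cs\|P_ZN_r^k\|^2$.
- By (4.4), the terms with $i\le r$ and $l>j$ sum to at most $C(1+k)\|P_ZN_j^k\|^2\le C(1+k)\nu^2$.

Now use (4.7), together with $\|P_ZN_r^k\|\le\theta_k+C\|NP\|$ and $\|NP\|\le\theta_k+\nu$.

(ii) By (4.5), $\tau_k\to0$. So for large $k$ and $i\le r<l$ we have $d(z_i,x_l^k)\ge\ell_l^k/C\ge x_l^k$. Also $d(0,x_l^k)=x_l^k$. Hence
$$\tau_k+\ell_{r+1}^k\|P_ZN_r^k\|^2\le Cu_k .$$
Combine this with $\theta_k\le\sqrt2\,\|P_ZN_r^k\|+\|P_Z-P\|$, (4.7), and (4.8).

(iii) By (4.3) and (4.7),
$$\langle S^k,Z-X^*\rangle=\langle S^*,Z\rangle+\langle S^k-S^*,Z-X^*\rangle\le C\|NP\|\big(\|NP\|+e_k+\sqrt{\delta_k}\big).$$
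Insert this into (4.1). Young's inequality absorbs the term containing $\sqrt{\delta_k}$ into $-\kappa\delta_k$, and (4.8) gives the claim. □

**Proposition 4.7.** *There is $\alpha>0$ such that $D(X^*,X^k)+\mu_k\le Ck^{-\alpha}$ for $k\ge1$. In particular, $X^k\to X^*$ and $S^k\to S^*$.*

*Proof.* Take $j=n$, $N=0$, and $s_k=\max\{1,\ell_n^0\}+\gamma k$. Lemmas 4.5 and 4.6(i) give $u_k\le Cs_k\delta_k$. Then (4.1) gives $u_{k+1}\le(1-\alpha\gamma/s_k)u_k$ for some $\alpha>0$. Multiplying these inequalities proves the bound. The convergence of $S^k$ follows from (4.3). □

## 5. Acceleration by relaxation

We now use the fact that $X^{k+1}$ dominates fixed multiples of both $X^k$ and $W^k$. An eigenvalue of $X^{k+1}$ can therefore be very small only if the entropic step has hardly moved the corresponding eigenspace.

**Lemma 5.1.** *Let $r\le j<n$ and $k\ge1$. If $\ell_j^k\le s$ and $\ell_{j+1}^{k+1}\ge s'$, then*

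$$\|N_j^{k+1}-N_j^k\|\le Ce^{-(s'-s)/2},\qquad\|(I-N_j^k)S^kN_j^k\|\le Ck\,e^{-(s'-s)/2}. \tag{5.1}$$

*Proof.* The case $j=0$ is trivial. Otherwise, put $N'=N_j^{k+1}$. Then
$$(1-\rho)\operatorname{tr}(N'X^k)+\rho\operatorname{tr}(N'W^k)=\operatorname{tr}(N'X^{k+1})\le ne^{-s'}.$$
Since $0<\rho<1$, both traces on the left are at most $Ce^{-s'}$.

The $j$ largest eigenvalues of $X^k$ are at least $e^{-s}$. Those of $W^k$ are at least $e^{-s}/C$, because $S^k$ is bounded. Let $N_W$ project onto the last $n-j$ eigenvectors of $W^k$. By (2.5), both $N_j^k$ and $N_W$ are within $Ce^{-(s'-s)/2}$ of $N'$. This proves the first bound.

The projector $N_j^k$ commutes with $\log X^k$, and $N_W$ commutes with $\log W^k$. Hence
$$c\|(I-N_j^k)S^kN_j^k\|=\|(I-N_j^k)(\log W^k)N_j^k\|\le2\|\log W^k\|_\infty\|N_j^k-N_W\| .$$
Finally, $\|\log W^k\|_\infty\le Ck$ by (4.4) and the boundedness of $X^k$ and $S^k$. □

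By Proposition 4.7 and strict complementarity, we can fix $k_*\ge1$ such that, for all $k,k_0\ge k_*$ and $j\ge r$, Lemma 4.6(ii) applies when $r<n$, and

$$\theta_k\le\tfrac12,\qquad N_j^{k_0}S^kN_j^{k_0}\succeq0. \tag{5.2}$$

Put $b=3/\alpha$. The next lemma gives an alternative. Within $O(L)$ steps, either the error decreases, or one more eigenvalue is found to be at least $e^{-O(L)}$.

**Lemma 5.2.** *For all $\sigma,K\ge1$ there are $A,\sigma',K',L_0\ge1$ with the following property. Suppose that $L\ge L_0$, $k_*\le k_0\le e^{bL}$, $r\le j\le n$, and*
$$\ell_j^{k_0}\le\sigma L,\qquad\mathcal E_{k_0}(L)\le Ke^{-L}.$$
*Then some $k$ with $k_0<k\le k_0+2AL$ satisfies one of the following:*

(i) $\mathcal E_k(L)\le e^{-L}/6$;

(ii) $j<n$, $\ \ell_{j+1}^k\le\sigma'L$, *and* $\mathcal E_k(L)\le K'e^{-L}$.

*Proof.* Let $A\ge\max\{\sigma,3\}$, to be chosen below, and put
$$T=\lceil AL\rceil,\qquad\sigma'=\sigma+2\gamma A+2b+12,\qquad s_k=\sigma L+\gamma(k-k_0).$$
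By (4.4), $\ell_j^k\le s_k\le(\sigma+2\gamma A)L$ for $k_0\le k\le k_0+T$. The constants $C$ below do not depend on $\sigma,K,A$, or $L$. The threshold $L_0$ is chosen last.

Take $N=N_j^{k_0}$, so that $\|NP\|\le\theta_{k_0}\le1/2$, and define $Z$ and $u_k$ as in Lemma 4.6. Part (i) of that lemma gives

$$u_{k_0}\le C\sigma Ke^{-L}. \tag{5.3}$$

Call an index $k\in[k_0,k_0+T)$ *frozen* if $j=n$, or if $\ell_{j+1}^i>\sigma'L$ for all $i$ with $k_0<i\le k+1$. For a frozen $k$ and $j<n$, Lemma 5.1 applies at each of the steps $k_0,\dots,k$ and gives

$$\nu_k:=\|N_j^k-N\|\le CTe^{-(b+6)L},\qquad\omega_k:=\|(I-N_j^k)S^kN_j^k\|\le Ck\,e^{-(b+6)L}.$$

Both quantities vanish if $j=n$. For large $L$ we have $T,s_k\le e^L$ and $k\le2e^{bL}$. Hence $\nu_k$, $\omega_k$, and $(s_k+k)\nu_k^2$ are all at most $Ce^{-5L}$.

We claim that $Z$ can replace the solution at frozen indices. Indeed,
$$X^*-Z=NX^*N+NX^*(I-N)+(I-N)X^*N,$$
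and $\langle S^k,NX^*N\rangle\ge0$ by (5.2). Therefore
$$\langle S^k,Z-X^*\rangle\le C\|(I-N)S^kN\|\le C(\omega_k+\nu_k).$$
For large $L$ and every frozen $k$, inequality (4.1) and Lemmas 4.5 and 4.6(i) now give

$$u_{k+1}\le u_k-\kappa\delta_k+e^{-4L},\qquad u_k+\mathcal E_k(L)\le Cs_k\delta_k+e^{-4L}. \tag{5.4}$$

*Case 1: all indices in $[k_0,k_0+T)$ are frozen.* By (5.4), there is $\alpha'>0$, independent of $\sigma,K,A,L$, such that
$$u_{k+1}\le(1-\alpha'\gamma/s_k)\,u_k+2e^{-4L}.$$
Put $k_1=k_0+\lfloor T/2\rfloor$. Then $s_{k_1}\ge\gamma AL/3$, and so
$$u_{k_1}\le\Big(\frac{s_{k_0}}{s_{k_1}}\Big)^{\alpha'}u_{k_0}+2Te^{-4L}\le C\sigma K\Big(\frac\sigma A\Big)^{\alpha'}e^{-L}+2e^{-3L}.$$
Sum the first inequality of (5.4) over $[k_1,k_0+T)$. Some $k$ in this interval satisfies $T\delta_k\le C(u_{k_1}+e^{-3L})$. Since $s_k\le(1+\gamma)T$, the second inequality of (5.4) gives
$$\mathcal E_k(L)\le C\sigma K(\sigma/A)^{\alpha'}e^{-L}+Ce^{-3L}.$$
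Choose $A$ so that the coefficient of $e^{-L}$ is at most $1/12$. Then (i) holds for large $L$.

*Case 2: some index is not frozen.* Then $j<n$, and there is a first $k\in(k_0,k_0+T]$ with $\ell_{j+1}^k\le\sigma'L$. The indices $k_0,\dots,k-2$ are frozen, so (5.4) gives $u_{k-1}\le u_{k_0}+e^{-3L}$. Moreover,
$$L\|NP\|^2\le L\theta_{k_0}^2\le Ke^{-L}.$$
By (5.3) and Lemma 4.6(iii), $u_k\le C\sigma Ke^{-L}$. Lemma 4.6(ii) first gives $x_{r+1}^k\le\tau_k\le Cu_k\le e^{-L/2}$ for large $L$. It then gives $\mathcal E_k(L)\le C\sigma Ke^{-L}$. Thus (ii) holds with $K'=C\sigma K$. □

**Theorem 5.3.** *Let $\Phi$ be monotone and Lipschitz-continuous on bounded sets, let $VI(\mathcal C,\Phi)$ have a regular solution $X^*$, and let Assumption 4.1 hold. For every $\rho\in(0,1)$ and every positive definite $X^0\in\mathcal C$, there are $a,C>0$ such that Algorithm 4.2 satisfies*

$$D(X^*,X^k)+\|X^k-X^*\|+\|V^k-X^*\|\le C\exp\big(-a\sqrt k\big),\quad\forall k\ge0. \tag{5.5}$$

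*Proof.* Put $\sigma_r=K_r=1$. For $j=r,\dots,n$, let $A_j,\sigma_{j+1},K_{j+1}$ be the constants that Lemma 5.2 assigns to $\sigma_j,K_j$. Put $A_*=2\sum_jA_j$.

We claim the following for all sufficiently large $L$. If $k_*\le k\le e^{bL}-A_*L$ and $\mathcal E_k(L)\le e^{-L}$, then

$$\mathcal E_{k'}(L+1)\le e^{-(L+1)}\quad\text{for some }k'\in(k,k+A_*L]. \tag{5.6}$$

Since $x_r^k$ is bounded away from zero, $\ell_r^k\le L$ for large $L$. So Lemma 5.2 applies with $j=r$. If alternative (ii) occurs, apply the lemma at the new index with $j=r+1$, and continue in this way. Alternative (ii) is impossible for $j=n$. Thus alternative (i) occurs at some $k'\le k+A_*L$. Then $\mathcal E_{k'}(L+1)\le2\mathcal E_{k'}(L)\le e^{-L}/3$, which proves (5.6).

By (4.5) and Proposition 4.7, $\mathcal E_k(L)\le CLk^{-\alpha}$. Choose a large integer $L_1$ and put $k_{L_1}=\lceil e^{2L_1/\alpha}\rceil$. Then $k_{L_1}\ge k_*$ and $\mathcal E_{k_{L_1}}(L_1)\le e^{-L_1}$. Since $b=3/\alpha$, we also have $k_{L_1}+A_*(L+1)^2\le e^{bL}$ for all $L\ge L_1$. Repeated use of (5.6) therefore gives indices $k_L$, for all integers $L\ge L_1$, with
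$$\mathcal E_{k_L}(L)\le e^{-L},\qquad k_L\le k_{L_1}+A_*L^2 .$$

Apply Lemma 4.6(i) at $k_L$ with $j=n$, $N=0$, and $s=Ck_L$. Since $D(X^*,X^k)+\mu_k$ is nonincreasing, we obtain
$$D(X^*,X^k)+\mu_k\le Ck_Le^{-L},\quad\forall k\ge k_L .$$
For large $k$, take $L=\lfloor((k-k_{L_1})/A_*)^{1/2}\rfloor$. This bounds $D(X^*,X^k)+\mu_k$ by $C\exp(-2a\sqrt k)$ for some $a>0$. The same bound holds for $e_k^2$, and for $\delta_k$ by (4.1). Now (4.2) gives (5.5). □

Consider a quantum zero-sum game with payoff $\operatorname{tr}(R(X_1\otimes X_2))$, where $R$ is Hermitian, the first player minimizes, and both players choose density matrices. Its equilibria solve a problem in setting (II) with $m=2$. The operator $\Phi$ is the pair of signed payoff gradients. It is linear and monotone, and satisfies the Lipschitz condition in (B) with $\beta=\|R\|_\infty$.

**Corollary 5.4.** *Suppose that the game has a unique, strictly complementary equilibrium. In any fixed dimensions, this holds for almost every $R$. Let $8c\|R\|_\infty<1$ and $\rho\in(0,1)$. Then, from any positive definite initial states, the iterates of relaxed mirror-prox and of relaxed optimistic matrix multiplicative weights have distance to the equilibrium and duality gap at most $\varepsilon$ after $O(\log^2(1/\varepsilon))$ iterations.*

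*Proof.* The equilibrium is regular by Proposition 3.2(ii). The duality gap is Lipschitz-continuous and vanishes there, so Theorem 5.3 gives the rate.

For the genericity statement, adding $E_1\otimes I-I\otimes E_2$ to $R$ changes $\Phi$ by $\operatorname{diag}(E_1,E_2)$ modulo $\mathcal L$. The set of $R$ with a nonregular equilibrium is semialgebraic, hence measurable. By Proposition 3.2(iii), it meets each translate of this subspace of perturbations in a null set. Fubini's theorem shows that it is null. □

## 6. Sharpness of the rate

The following example shows that relaxation is essential in Theorem 5.3, and that the order $\sqrt k$ is exact.

**Proposition 6.1.** *Let $\mathcal C$ be the set of real $2\times2$ density matrices and let $\Phi\equiv\operatorname{diag}(0,1)$, so that $X^*=\operatorname{diag}(1,0)$ is regular. Let $c>0$, and let $X^0\in\mathcal C$ be positive definite and not diagonal. All versions of Algorithm 4.2 coincide on this problem, and the following hold.*

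(i) *If $\rho=1$, then $k\|X^k-X^*\|$ tends to a positive finite limit.*

(ii) *If $0<\rho<1$, then $\|X^k-X^*\|=\exp\big(-(1+o(1))\sqrt{\rho ck}\big)$.*

(iii) *If $A>\sqrt{2c}$, no sequence of parameters $\rho_k\in(0,1]$ gives $\|X^k-X^*\|=O(e^{-A\sqrt k})$.*

*Proof.* Write
$$X^k=\frac12\left(I+t_k\begin{pmatrix}\cos\varphi_k&\sin\varphi_k\\ \sin\varphi_k&-\cos\varphi_k\end{pmatrix}\right),\qquad t_k=\tanh\frac{\ell_k}2,\qquad z_k=t_ke^{i\varphi_k},$$
and use primes for the parameters of $W^k$. Then $\|X^k-X^*\|^2=|z_k-1|^2/2$, and

$$\ell_k'e^{i\varphi_k'}=\ell_ke^{i\varphi_k}+c,\qquad z_{k+1}=(1-\rho)z_k+\rho z_k'. \tag{6.1}$$

By symmetry, assume that $0<\varphi_0<\pi$. Then $0<\varphi_k'\le\varphi_{k+1}\le\varphi_k$.

(i) Here $\ell_ke^{i\varphi_k}=\ell_0e^{i\varphi_0}+ck$. Hence $\varphi_k\sim\ell_0\sin\varphi_0/(ck)$, while $1-t_k$ is exponentially small.

(ii) By Theorem 5.3, $\ell_k\to\infty$ and $\lambda_k:=-\log\varphi_k\ge a\sqrt k-C$. From (6.1),

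$$\varphi_k-\varphi_k'\sim\frac{c\varphi_k}{\ell_k},\qquad\varphi_k-\varphi_{k+1}\sim\frac{\rho c\varphi_k}{\ell_k},\qquad\ell_k'-\ell_k\to c. \tag{6.2}$$

Put $\epsilon_k=\det X^k=(1-|z_k|^2)/4$, so that $\epsilon_k\sim e^{-\ell_k}$. With $q=1-\rho+\rho e^{-c}<1$, we have
$$\begin{aligned}\epsilon_{k+1}&=(1-\rho)\epsilon_k+\rho\det W^k+\frac{\rho(1-\rho)}4|z_k-z_k'|^2\\&=(q+o(1))\,\epsilon_k+\Big(\frac{\rho(1-\rho)c^2}4+o(1)\Big)\frac{\varphi_k^2}{\ell_k^2}.\end{aligned}$$
Since $\varphi_{k+1}/\varphi_k\to1$, this shows that $\epsilon_k=o(\varphi_k^2)$. Since $\ell_k=O(k)$, it also shows that $\epsilon_{k+1}\ge\varphi_k^2/(Ck^2)$. Hence $\ell_k=2\lambda_k+O(\log k)\sim2\lambda_k$.

Now (6.2) gives $\lambda_{k+1}^2-\lambda_k^2\to\rho c$. The assertion follows because $\|X^k-X^*\|\sim\varphi_k/\sqrt2$.

(iii) Such a bound would imply $\ell_k\ge A\sqrt k-C$ and $\log\cot\varphi_k\ge A\sqrt k-C$ for large $k$. But (6.1) gives
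$$\cot\varphi_{k+1}\le\cot\varphi_k'=\Big(1+\frac c{\ell_k\cos\varphi_k}\Big)\cot\varphi_k,$$
so that $\log\cot\varphi_k\le(2c/A+o(1))\sqrt k$. Thus $A^2\le2c$. □

*Example 6.2.* The same separation occurs for a strongly monotone problem on the cone. In setting (I), let $\Phi(X)=X-\operatorname{diag}(1,-1)$, and use version (A) with $G=0$. The solution $\operatorname{diag}(1,0)$ is regular, so (5.5) holds for every $\rho<1$.

Now take $\rho=1$ and a nondiagonal $X^0$. Let $\ell_k$ be the difference between the eigenvalues of $\log X^k$, and let $\varphi_k$ be the angle of its traceless part, as above. The equation $\log X^{k+1}+cX^{k+1}=\log X^k+c\operatorname{diag}(1,-1)$ gives
$$\cot\varphi_{k+1}=\cot\varphi_k+\frac{2c}{\ell_k\sin\varphi_k}.$$
If the iterates converge to the solution, then $S^k\to\operatorname{diag}(0,1)$, so $\ell_k\sim ck$ and $\varphi_k=k^{-2+o(1)}$. The unrelaxed error is therefore not $O(k^{-3})$.

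*Example 6.3.* Strict complementarity cannot be omitted from Theorem 5.3. In setting (I) with $n=1$, let $\Phi(x)=x$. The solution $0$ satisfies condition (b) of Definition 3.1 but not condition (a). The iterates decrease to zero and satisfy $x^{k+1}=x^k-\rho c(x^k)^2+O((x^k)^3)$. Hence $x^k\sim1/(\rho ck)$.

## References

[1] J. Sun, S. Zhang, and L. Zhang, "An algorithm based on resolvant operators for solving positively semidefinite variational inequalities," *Fixed Point Theory and Applications*, vol. 2007, Article ID 76040, 2007.

[2] M. Doljansky and M. Teboulle, "An interior proximal algorithm and the exponential multiplier method for semidefinite programming," *SIAM Journal on Optimization*, vol. 9, pp. 1–13, 1998.

[3] K. Tsuda, G. Rätsch, and M. K. Warmuth, "Matrix exponentiated gradient updates for on-line learning and Bregman projection," *Journal of Machine Learning Research*, vol. 6, pp. 995–1018, 2005.

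[4] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, pp. 229–251, 2004.

[5] F. Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras, and M. I. Jordan, "A quadratic speedup in finding Nash equilibria of quantum zero-sum games," arXiv:2311.10859.

[6] F. Orabona, "Last-iterate convergence of optimistic multiplicative weight update," arXiv:2606.11773.

[7] C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo, "Linear last-iterate convergence in constrained saddle-point optimization," in *International Conference on Learning Representations*, 2021.

[8] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "On the rate of convergence of Bregman proximal methods in constrained variational inequalities," arXiv:2211.08043.

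[9] E. Pauwels, "On the nature of Bregman functions," arXiv:2302.02689.

[10] Y. Su, E.-V. Vlatakis-Gkaragkounis, and P. Xiong, "Breaking $1/\varepsilon$ barrier in quantum zero-sum games: generalizing metric subregularity for spectraplexes," arXiv:2509.21570.

[11] Y. Su, E.-V. Vlatakis-Gkaragkounis, and P. Xiong, "Average- and last-iterate lower bounds for optimistic matrix mirror-prox in quantum zero-sum games," arXiv:2609.38835.

[12] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[13] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, pp. 151–178, 1998.

[14] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, pp. 538–543, 1993.

[15] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," in *Advances in Neural Information Processing Systems*, vol. 26, 2013.

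[16] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[17] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[18] J. Watrous, *The Theory of Quantum Information*, Cambridge University Press, Cambridge, 2018.

[19] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.
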